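# The Statistical Price of Transfer in Inverse Reward Correction and Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety requirements that are hard to write down can be inferred from an expert, either as a correction to a known reward (Inverse Reward Correction, IRC) or as a cost function (Inverse Constrained Reinforcement Learning, ICRL). Yue et al. (2025a) bound the sample complexity of IRC by $\widetilde{\mathcal O}(\gamma^2R^2SA/((1-\gamma)^4\varepsilon^2))$ and compare it with a larger upper bound for ICRL. This leaves a question open: *how many samples does each solver need, given the size of the correction and how far it will be transferred?* For rewards bounded by $R$, corrections bounded by $B\le R$, and target dynamics within total variation $\rho$ of the source, we prove that

$$
\mathcal O\!\left(\frac{\gamma^2SA}{(1-\gamma)^4\varepsilon^2}\Big[\omega R^2\log\frac{SA}{\delta}+SB\min\{B,\omega R\}\Big]\right),\qquad \omega=1-\gamma+\gamma\rho,
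$$

samples suffice for IRC. The guarantee holds simultaneously for all such corrections and targets, all new rewards and all policies. We prove a lower bound that matches it up to a constant under uniform sampling. For adaptive solvers, the first term is optimal up to a constant and the second up to a factor of order $\lceil\log_AS\rceil$. We obtain equally sharp bounds for ICRL, which show when it is provably harder than IRC and when it is not.

## 1 Introduction

An agent in a safety-critical task often knows what it should achieve but not what it must avoid. Constraint inference recovers the missing information from an expert. ICRL learns a cost under which the expert solves a constrained problem (Scobee & Sastry, 2020; Malik et al., 2021). IRC learns an additive term that makes the expert optimal without constraints (Li et al., 2023; Hugessen et al., 2024).

Yue et al. (2025a) compared the two solvers through their sets of feasible solutions. Write $H=1/(1-\gamma)$. Their Theorem 4.2 states that IRC reaches accuracy $\varepsilon$ with

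$$
\widetilde{\mathcal O}\big(\gamma^2R^2SAH^4/\varepsilon^2\big)\tag{1}
$$

samples, where accuracy is $H$ times a sup-norm error. The bound they quote for ICRL grows as $H^6$ and depends on an inverse advantage gap. We sharpen this picture in two respects.

**Training Efficiency.** The argument behind (1) controls one correction fixed in advance. Existing guarantees for all feasible rewards at once cost a further factor $S$ (Metelli et al., 2023; Poiani et al., 2024). Neither type of bound gains anything from knowing the reward, although this knowledge is what distinguishes IRC from inverse reinforcement learning (IRL). We show that the factor $S$ multiplies only a term that vanishes with the size of the correction.

**Cross-environment Transferability.** The accuracy in (1) equals the largest value error over all conceivable target environments. In applications the target usually resembles the source. We measure the error over targets within distance $\rho$, and find that the dependence on the horizon is $H^3(1+\gamma\rho H)$ for full-size corrections. The radius also interacts with the size of the correction. The coefficient of $S$ is $B^2$ when $B\le\omega R$, and it is $\omega BR$ otherwise.

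**Contributions.**

- We prove an upper bound for IRC that depends on the transfer radius and on the size and dimension of the corrections (Theorem 4.1). It contains (1), for a fixed correction, as a special case.
- We prove a corresponding bound for ICRL, governed by the return the expert gives up for safety (Theorem 4.3).
- We prove lower bounds for both solvers that allow adaptive sampling and arbitrary set-valued outputs (Theorems 5.1 and 5.2).
- We determine the ratio of the two sample complexities (Corollary 5.3). The factor $H^2$ suggested by Yue et al. (2025a) is a true separation in one regime and is absent in another.

## 2 Related Work

**Feasible Sets in IRL and ICRL.** Metelli et al. (2021) introduced feasible-set estimation and the error propagation argument that we use. Metelli et al. (2023) proved minimax sup-norm rates for finite horizons, and Poiani et al. (2024) treated discounted problems. In our units their rate is $\widetilde\Theta(R^2SAH^4(S+\log(1/\delta))/\varepsilon^2)$, with both sets restricted to a box. Our case $B=R$, $\rho=1$ has this known order. Zhao et al. (2024) compare rewards through the values of all policies, which is the closest precedent for our norm at $\rho=0$. Lazzati et al. (2025) study the related problem of classifying rewards by compatibility with the expert. Yue et al. (2025b) give upper bounds for ICRL in terms of the expert's reward advantages.

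**Transferability in IRL.** Schlaginhaufen & Kamgarpour (2024), Hao et al. (2026) and Villin et al. (2026) analyze the transfer of a reward learned from regularized experts. Zhao et al. (2024) give transfer guarantees under similarity assumptions on the two environments. We study the sampling error of a whole feasible set and its minimax dependence on the change in dynamics.

**Learning with a Generative Model.** Our upper bound builds on the total variance argument of Azar et al. (2013) and the leave-one-state-out idea of Agarwal et al. (2020). The closest technique is that of Wang (2026), who bounds variances of differences of optimal values and absorbs the resulting comparison error. Wang also obtains the order $S^2AH^3/\varepsilon^2$ for planning with all bounded rewards, which agrees with our case $B=R$, $\rho=0$. There the leading variance term is quadratic in the difference of rewards. Our criterion ranges over all policies and nearby dynamics, which produces the product $BR$.

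## 3 Preliminaries and Problem Formulation

**Notation.** Throughout, $\gamma\in(0,1)$, $\rho\in[0,1]$, $\delta\in(0,1/8]$, and

$$
H=\frac1{1-\gamma},\qquad \omega=1-\gamma+\gamma\rho,\qquad L=\log\frac{SA}\delta .
$$

Thus $\omega\le1$, $H\omega=1+\gamma\rho H\ge1$ and $L\ge2$. The symbols $\mathcal O,\Omega,\Theta$ hide universal constants only. For $V\in\mathbb R^{\mathcal S}$, let $(EV)(s,a)=V(s)$ and $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

**Constrained Markov Decision Process (CMDP).** There are $S$ states, $A$ actions and an unknown transition kernel $P$. The reward $r\in[0,R]^{\mathcal S\times\mathcal A}$, the initial distribution $\mu_0$ and the budget $b$ are known. For $f\in\mathbb R^{\mathcal S\times\mathcal A}$ and a stationary policy $\pi$, let $Q_P^{f,\pi}$ and $V_P^{f,\pi}$ be the discounted value functions. Put $V_P^{f,*}=\max_\pi V_P^{f,\pi}$ and $J_P(\pi,f)=\mu_0^\top V_P^{f,\pi}$. The CMDP with cost $c$ maximizes $J_P(\pi,r)$ subject to $J_P(\pi,c)\le b$.

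**Definition 3.1** (*Feasible sets, after Yue et al., 2025a, Definitions 3.1 and 3.3*). Given an expert $\pi^E$, let

$$
\begin{aligned}
\mathcal R_P&=\{\Delta\in\mathbb R^{\mathcal S\times\mathcal A}:\pi^E\text{ is optimal at every state for the reward }r+\Delta\},\\
\mathcal C_P&=\{c\in\mathbb R^{\mathcal S\times\mathcal A}:\pi^E\text{ solves the CMDP with cost }c\}.
\end{aligned}
$$

**Sampling.** A sample is one draw from $P(\cdot|s,a)$ at a chosen pair. The *uniform sampling solver* draws $N$ samples per pair, forms the empirical kernel $\widehat P$, and returns $\mathcal R_{\widehat P}$ or $\mathcal C_{\widehat P}$. It uses $n=SAN$ samples.

The set $\mathcal R_P$ depends on $\pi^E$ only through its support, which we treat as known. One expert query per state reveals a deterministic expert. If all positive action probabilities are at least $\pi_{\min}$, then $\lceil L/\pi_{\min}\rceil$ queries per state reveal the support except with probability $SAe^{-L}=\delta$. We fix a deterministic policy $e$ inside the support and write $f^e(s)=f(s,e(s))$.

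**Definition 3.2** (*Transfer norm*). Let $\mathcal P_\rho$ be the set of kernels whose rows are each within total variation $\rho$ of the corresponding row of $P$. Define

$$
\|f\|_{P,\rho}=\sup_{P'\in\mathcal P_\rho}\ \sup_\pi\ \|Q_{P'}^{f,\pi}\|_\infty .
$$

If $\|\Delta-\widehat\Delta\|_{P,\rho}\le\varepsilon$, then $r'+\Delta$ and $r'+\widehat\Delta$ give every policy the same value up to $\varepsilon$, for every new reward $r'$ and every target in $\mathcal P_\rho$. At $\rho=1$ the norm equals $H\|f\|_\infty$ (Lemma A.2), which is the accuracy used in (1).

Feasible sets are unbounded, so we use the truncated Hausdorff distance (Rockafellar & Wets, 2009, Chapter 4).

**Definition 3.3** (*Error on a window*). For sets $\mathcal X,\widehat{\mathcal X}$ and a window $\mathcal D\subseteq\mathbb R^{\mathcal S\times\mathcal A}$, let

$$
\operatorname{err}_{\mathcal D}(\mathcal X,\widehat{\mathcal X})=\max\Big\{\sup_{f\in\mathcal X\cap\mathcal D}\inf_{g\in\widehat{\mathcal X}}\|f-g\|_{P,\rho},\ \sup_{g\in\widehat{\mathcal X}\cap\mathcal D}\inf_{f\in\mathcal X}\|f-g\|_{P,\rho}\Big\},
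$$

with $\sup\varnothing=0$ and $\inf\varnothing=\infty$. A solver is *$(\varepsilon,\delta)$-correct* if, on every instance, its error is at most $\varepsilon$ with probability at least $1-\delta$.

As in Lemma B.15 of Yue et al. (2025a), the matching element need not lie in the window.

## 4 Training Efficiency: Upper Bounds on Sample Complexity

### 4.1 Sample Complexity of the IRC Solver

For $0<B\le R$ and a fixed affine subspace $F\subseteq\mathbb R^{\mathcal S}$ of dimension $d$, define

$$
\mathcal D(B,F)=\{\Delta:\|\Delta\|_\infty\le B,\ \Delta^e\in F\}.
$$

The subspace restricts a correction only on the actions of $e$. For $d=S$ the window is the whole ball, denoted $\mathcal D(B)$.

**Theorem 4.1** (*Sample complexity of the IRC solver*). *Let $0<\varepsilon\le\gamma BH$. If*

$$
N\ \ge\ 7\cdot10^4\,\frac{\gamma^2H^4}{\varepsilon^2}\Big[\omega R^2L+d\,B\min\{B,\omega R\}\Big],\tag{2}
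$$

*then $\operatorname{err}_{\mathcal D(B,F)}(\mathcal R_P,\mathcal R_{\widehat P})\le\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A.2. It splits each feasible value function into the optimal value of the known reward and a remainder of size about $BH$. The first part is a single function, so it costs only $L$. The factor $d$ multiplies the variance of the remainder, which we bound along trajectories of the target environment.

**Discussion.** Taking $B=R$, $\rho=1$ and $F$ a single point gives (1). With $d=0$ the guarantee is still uniform over all other entries of the correction. For example, $F=\{0\}$ covers every bounded penalty that vanishes on the expert's actions, as penalties for hard constraints do when $\mu_0$ has full support.

For the whole ball, the table gives the order of $n\varepsilon^2/(\gamma^2SA)$.

| Regime | Order |
|---|---|
| Earlier uniform rate, for any $B$ and $\rho$ (up to logarithms) | $R^2H^4(L+S)$ |
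| $B=R$ | $R^2H^3(1+\gamma\rho H)(L+S)$ |
| $\rho=1$ | $H^4(R^2L+B^2S)$ |
| $\rho\le1-\gamma$ and $B\ge R/H$ | $H^3(R^2L+BRS)$ |
| $\rho\le1-\gamma$ and $B\le R/H$ | $H^3R^2L+H^4B^2S$ |

In particular, in the original sup-norm criterion, rate (1) holds uniformly over all corrections of size $B\le R\sqrt{L/S}$.

### 4.2 Sample Complexity of the ICRL Solver

The difficulty of ICRL depends on the *price of safety*

$$
\Gamma_P=\max_s\big(V_P^{r,*}-V_P^{r,\pi^E}\big)(s).
$$

**Assumption 4.2.** The expert is deterministic, $\mu_0$ has full support, and $\Gamma_P\ge RH/\kappa$ for a known $\kappa\ge1$.

**Theorem 4.3** (*Sample complexity of the ICRL solver*). *Suppose Assumption 4.2 holds and $0<\varepsilon\le\gamma CH$. On the window $[0,C]^{\mathcal S\times\mathcal A}$, the uniform sampling solver is $(\varepsilon,\delta)$-correct for $\mathcal C_P$ with*

$$
n=\mathcal O\!\left(\frac{\gamma^2C^2SAH^4}{\varepsilon^2}\Big[\omega\kappa^2L+S\min\{1,\omega\kappa\}\Big]\right).\tag{3}
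$$

The proof is in Appendix A.3. After division by the Lagrange multiplier, a feasible cost is a correction of size $C$ to a known reward of size $\mathcal O(\kappa C)$. ICRL therefore falls in the small-correction regime of Theorem 4.1.

**Remark 4.4.** Since $\Gamma_P$ is at least the largest reward advantage $a_{\max}$ relative to the expert, one may take $\kappa=RH/a_{\max}$. At $\rho=1$, the first term of (3) then has the $H^6$ order of Yue et al. (2025a, Theorem 4.5), with the largest advantage in place of the smallest nonzero one in absolute value. Their analysis uses a description of *minimal* costs from Yue et al. (2025b). Ours concerns all costs in Definition 3.1.

## 5 Cross-Environment Transferability: Lower Bounds on the Price of Transfer

### 5.1 Necessary Sample Sizes for Both Solvers

**Why the Product $BR$ Appears.** Consider an action that leads to one of $\Theta(S)$ outcome states, whose values the correction can move by about $BH$. Estimation error accumulates if a policy can return and take this action repeatedly. The return trip must be unattractive to the expert, so it must lose about $BH$ in known reward. The known reward can supply a loss of order $R$ per step. A risk of failure that exists in the source but not in the target supplies a further $\gamma\rho RH$ per step. Trips can therefore occur at rate $\min\{1,\omega R/B\}$, and $B^2$ times this rate is the coefficient in (2).

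**A Formal Statement.** In this section, $S\ge8$, $A\ge2$, and

$$
\chi=\max\{\omega,\ 1/\lceil\log_AS\rceil\}.
$$

Solvers may randomize, sample and stop adaptively, and output any set.

**Theorem 5.1** (*Lower bound for IRC*). *Let $0<B\le R$ and $0<\varepsilon\le\gamma\omega BH/800$. Every solver that is $(\varepsilon,\delta)$-correct for $\mathcal R_P$ on $\mathcal D(B)$ has, on some instance with a known deterministic expert,*

$$
\mathbb E[n]=\Omega\!\left(\frac{\gamma^2SAH^4}{\varepsilon^2}\Big[\omega R^2L+SB\min\{\chi B,\omega R\}\Big]\right).
$$

*If the solver draws the same fixed number of samples at every pair, the bound holds with $\chi=1$.*

**Theorem 5.2** (*Lower bound for ICRL*). *Let $\kappa\ge4$ and $0<\varepsilon\le\gamma\omega CH/800$. Every solver that is $(\varepsilon,\delta)$-correct for $\mathcal C_P$ on $[0,C]^{\mathcal S\times\mathcal A}$ under Assumption 4.2 has, on some such instance,*

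$$
\mathbb E[n]=\Omega\!\left(\frac{\gamma^2C^2SAH^4}{\varepsilon^2}\Big[\omega\kappa^2L+S\min\{\chi,\omega\kappa\}\Big]\right).
$$

*Under uniform sampling, the bound holds with $\chi=1$.*

Both theorems are proved in Appendix A.4. They match the upper bounds up to constants even for adaptive solvers when $\rho=\Omega(1)$ or $A\ge S^{\Omega(1)}$. For IRC the same is true whenever $\chi B\ge\omega R$, which includes $B=R$ at every radius.

Theorem 5.1 also shows that (1) cannot hold as a Hausdorff guarantee over all corrections of size $R$. The additional factor $S$ is necessary, as the IRL lower bounds of Metelli et al. (2023) and Poiani et al. (2024) suggest.

### 5.2 Separating the Two Solvers

**Corollary 5.3** (*Relative cost of ICRL*). *Let $B=C=R$, use the windows of Theorems 5.1 and 5.2, and assume their conditions. Over instances satisfying Assumption 4.2, the optimal sample sizes under uniform sampling obey*

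$$
\frac{n_{\mathrm{ICRL}}}{n_{\mathrm{IRC}}}=\Theta\!\left(\frac{\kappa^2L+S\min\{\kappa,1/\omega\}}{L+S}\right).
$$

*The same holds for adaptive solvers if $\chi=\Omega(1)$ or $S\le\kappa L$.*

**Discussion.** Take $\kappa=H$, so that the expert may give up as little as one step of reward. If $S\le L$, ICRL needs $\Theta(H^2)$ times as many samples as IRC. This proves the gap that Yue et al. (2025a) inferred from two upper bounds. If $S\ge H^2L$, the ratio is $\Theta(1/\omega)$. It then falls from order $H$ without transfer to a constant under unrestricted transfer.

## 6 Conclusion

**Summary.** We determined how the sample complexity of IRC depends on the size of the correction and on the transfer radius. The same analysis covers ICRL, where the price of safety sets the size of the cost relative to the reward. The resulting bounds identify when one solver needs more data than the other.

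**Limitations and Future Work.** For adaptive solvers, a gap of order at most $\lceil\log_AS\rceil$ remains in the second term. The lower bounds concern full-dimensional windows and a smaller range of $\varepsilon$ than the upper bounds. A matching element may leave the window by up to $3\varepsilon/(H\omega)$ per entry, so a matching cost can be slightly negative. Finally, we control sampling error only. Distinct feasible corrections can still transfer differently, and some can be unsafe (Yue et al., 2025a, Theorem 5.3).

## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

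G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.

A. Hugessen, H. Wiltzer, and G. Berseth. Simplifying constraint inference with inverse reinforcement learning. *NeurIPS*, 2024.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.

J. Li, X. Hu, H. Xu, J. Liu, X. Zhan, Q.-S. Jia, and Y.-Q. Zhang. Mind the gap: Offline policy optimization for imperfect rewards. *ICLR*, 2023.

S. Malik, U. Anwar, A. Aghasi, and A. Ahmed. Inverse constrained reinforcement learning. *ICML*, 2021.

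A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.

A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.

R. Poiani, G. Curti, A. M. Metelli, and M. Restelli. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.

R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 2009.

A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. arXiv:2406.01793, 2024.

D. R. R. Scobee and S. S. Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.

L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.

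V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

B. Yue, S. Wang, A. Gaurav, J. Li, P. Poupart, and G. Liu. Understanding constraint inference in safety-critical inverse reinforcement learning. *ICLR*, 2025a.

B. Yue, J. Li, and G. Liu. Provably efficient exploration in inverse constrained reinforcement learning. *ICML*, 2025b.

L. Zhao, M. Wang, and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.

## A Auxiliary Results and Proofs

We abbreviate $\|\cdot\|_{P,\rho}$ to $\|\cdot\|$. It satisfies the triangle inequality, and $|f|\le g$ implies $\|f\|\le\|g\|$. For $V\in\mathbb R^{\mathcal S}$, define three functions on state-action pairs:

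$$
\partial V=EV-\gamma PV,\qquad \sigma(V)=\sqrt{P(V^2)-(PV)^2},\qquad \xi(V)=\gamma\,|(\widehat P-P)V|.
$$

### A.1 Basic Tools

**Lemma A.1** (*Metelli et al., 2021, Lemma 3.2*). *Under a kernel $\widetilde P$, the expert is optimal at every state for a reward $g$ if and only if $g=(E-\gamma\widetilde P)V-\zeta$ for some $V$ and some $\zeta\ge0$ that vanishes on the expert's support.*

In that case the Bellman equations give $V=V_{\widetilde P}^{g,e}=V_{\widetilde P}^{g,*}$.

**Lemma A.2** (*Norm comparison*). *For every $f$, $\frac13H\omega\|f\|_\infty\le\|f\|\le H\|f\|_\infty$. The right inequality is an equality when $\rho=1$.*

*Proof.* The right inequality is immediate. When $\rho=1$, any pair can be made a self-loop and played forever, which gives equality.

For the left inequality we use a span bound similar to that of Shi et al. (2023) for robust values. Consider the MDP with actions $(a,z)\in\mathcal A\times\mathcal S$ and reward $f(s,a)$, which moves to $z$ with probability $\rho$ and otherwise follows $P(\cdot|s,a)$. Let $U$ and $W$ be its maximal and minimal value functions. Each is attained by a stationary policy in a kernel of $\mathcal P_\rho$, so $\|U\|_\infty,\|W\|_\infty\le\|f\|$. The Bellman equations give

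$$
EU\ge f+\gamma(1-\rho)PU+\gamma\rho\max U,\qquad EW\le f+\gamma(1-\rho)PW+\gamma\rho\min W.
$$

Put $Z=\max U-\min W\le2\|f\|$ and $z_0=\min(U-W)$. Subtraction yields $z_0\ge\gamma(1-\rho)z_0+\gamma\rho Z$, that is, $z_0\ge\gamma\rho Z/\omega$. Hence $\max U-\min U\le Z-z_0\le2\|f\|/(H\omega)$. It follows that

$$
f(s,a)\le U(s)-\gamma\min U\le\frac{2\|f\|}{H\omega}+\frac{\|f\|}H\le\frac{3\|f\|}{H\omega}.
$$

Apply the same argument to $-f$. ∎

**Lemma A.3** (*Source variance along target trajectories*). *Let $\|V\|_\infty\le M$.*

*(i) If $\partial V\ge-h$ for a function $h\ge0$, then $\big\||\partial V|\big\|\le2MH\omega+2\|h\|$.*

*(ii) $\|\sigma(V)\|^2\le\min\Big\{H^2M^2,\ 4H^2\omega M^2+8HM\big\||\partial V|\big\|\Big\}$.*

*Proof.* For $P'\in\mathcal P_\rho$, any policy $\pi$ and any $U\in\mathbb R^{\mathcal S}$, telescoping gives

$$
Q_{P'}^{\partial U,\pi}=EU+Q_{P'}^{\gamma(P'-P)U,\pi},\qquad\text{where }|(P'-P)U|\le\rho(\max U-\min U).\tag{4}
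$$

Thus $\|\partial V\|\le M+2\gamma\rho HM\le2MH\omega$. Part (i) follows from $|\partial V|\le\partial V+2h$.

The first bound in (ii) follows from $\sigma(V)\le M$. If $\gamma<1/2$, then $\omega>1/2$ and the first bound implies the second. Suppose $\gamma\ge1/2$. We have

$$
\gamma^2\sigma(V)^2\le\gamma P(V^2)-E(V^2)+(EV-\gamma PV)(EV+\gamma PV)\le-\partial(V^2)+2M|\partial V|.
$$

By (4) with $U=V^2$, every target value of $-\partial(V^2)$ is at most $\gamma\rho HM^2\le H\omega M^2$. Hence $\|\sigma(V)^2\|\le4H\omega M^2+8M\big\||\partial V|\big\|$. A discounted occupancy measure has mass $H$, so Cauchy–Schwarz gives $\|\sigma(V)\|^2\le H\|\sigma(V)^2\|$. ∎

**Lemma A.4** (*Bernstein's inequality on a subspace*). *Let $\widehat q$ be the empirical law of $N$ independent draws from $q$. Let $\mathcal V$ be a fixed linear space of functions of dimension at most $k$. Let $\ell>0$ and $\iota=(2k+\ell)/N$. With probability at least $1-2e^{-\ell}$,*

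$$
|(\widehat q-q)V|\le3\sqrt{\iota\operatorname{Var}_q(V)}+3\iota\|V\|_\infty\qquad\text{for all }V\in\mathcal V.
$$

*Proof.* The map $\psi(V)=\sqrt{2\iota\operatorname{Var}_q(V)}+\frac43\iota\|V\|_\infty$ is a norm. For a fixed $V$, Bernstein's inequality gives $|(\widehat q-q)V|\le\psi(V)$ except with probability $2e^{-2k-\ell}$. The $\psi$-unit sphere of $\mathcal V$ has a $1/2$-net of size at most $5^k\le e^{2k}$. If the inequality holds on the net, the functional $\widehat q-q$ has norm at most $2$ on $(\mathcal V,\psi)$. ∎

### A.2 Upper Bound for the IRC Solver

Call $V$ *admissible* if

$$
V=V_{\widetilde P}^{g,e}=V_{\widetilde P}^{g,*},\qquad g=\theta r+\Delta,
$$

for some $\widetilde P\in\{P,\widehat P\}$, $\theta\in[0,1]$ and $\Delta\in\mathcal D(B,F)$. The scalar $\theta$ is needed only for ICRL.

**Proposition A.5.** *Under the conditions of Theorem 4.1, with probability at least $1-\delta$, every admissible $V$ satisfies $\|\xi(V)\|\le\varepsilon$.*

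*Proof.* Let $\Phi=B\min\{B,\omega R\}$, and note that $\omega B^2\le\Phi\le\omega R^2$.

**Step 1: the good event.** All vectors $g^e$ lie in the linear span $G$ of $r^e$ and $F$, which has dimension at most $d+2$. Define

$$
\mathcal V_0=\operatorname{span}\{V_P^{r,*}\},\qquad \mathcal V_1=\mathcal V_0+\{V_P^{g,e}:g^e\in G\}.
$$

Fix a state $s$. Let $T_s\ge0$ be its hitting time in the chain defined by $\widehat P$ and $e$, and set

$$
U_{s,g}(s')=\mathbb E_{s'}\sum_{t<T_s}\gamma^tg^e(s_t),\qquad h_s(s')=\mathbb E_{s'}\gamma^{T_s}.
$$

The Markov property gives $V_{\widehat P}^{g,e}=U_{s,g}+V_{\widehat P}^{g,e}(s)\,h_s$. Hence $V_{\widehat P}^{g,e}$ belongs to

$$
\mathcal V_{2,s}=\mathcal V_0+\operatorname{span}\{h_s\}+\{U_{s,g}:g^e\in G\}.
$$

This space has dimension at most $d+4$. It depends only on samples drawn at states other than $s$.

At each pair $(s,a)$, condition on those other samples and apply Lemma A.4 to $\mathcal V_0$, $\mathcal V_1$ and $\mathcal V_{2,s}$, with $\ell=\log(6SA/\delta)\le2L$. By a union bound, with probability at least $1-\delta$ all the resulting inequalities hold with

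$$
\iota_0=3L/N\ \text{ on }\mathcal V_0,\qquad \iota_1=(2d+6L)/N\ \text{ on }\mathcal V_1\text{ and }\mathcal V_{2,s}.
$$

The rest of the proof takes place on this event.

**Step 2: subtracting the known reward.** Fix an admissible $V$, with its $\widetilde P$, $\theta$ and $\Delta$. Put

$$
X=\|\xi(V)\|,\qquad \Lambda=1+\frac X{BH},\qquad V_0=\theta V_P^{r,*},\qquad W=V-V_0.
$$

Under $P$, the function $V$ solves the Bellman optimality equation for the reward $\theta r+\Delta+\gamma(\widetilde P-P)V$. The function $V_0$ solves it for $\theta r$. Optimal values differ by at most the transfer norm of the difference of the rewards. Therefore

$$
\|W\|_\infty\le BH+X=\Lambda BH.\tag{5}
$$

**Step 3: variances.** We have $\|V_0\|_\infty\le RH$ and $\partial V_0\ge\theta r\ge-R$. Similarly, $\|V\|_\infty\le2RH$ and $\partial V\ge-2R-\xi(V)$. Lemma A.3(i) and $H\omega\ge1$ give

$$
\big\||\partial V_0|\big\|\le4RH^2\omega,\qquad \big\||\partial V|\big\|\le8RH^2\omega+2X\le8\Lambda RH^2\omega.
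$$

Thus $\big\||\partial W|\big\|\le12\Lambda RH^2\omega$. Lemma A.3(ii) and (5) now yield

$$
\begin{aligned}
\|\sigma(V_0)\|^2&\le36R^2H^4\omega,\\
\|\sigma(W)\|^2&\le\Lambda^2H^4\min\{B^2,\ 4\omega B^2+96\omega BR\}\le100\Lambda^2H^4\Phi.
\end{aligned}
$$

**Step 4: closing the bound.** We have $V_0\in\mathcal V_0$. If $\widetilde P=P$, then $W\in\mathcal V_1$. Otherwise $W\in\mathcal V_{2,s}$ for every $s$. Since $\xi(V)\le\xi(V_0)+\xi(W)$, Steps 1–3 give

$$
X\le18\gamma RH^2\sqrt{\omega\iota_0}+3\gamma RH^2\iota_0+\Lambda\Big(30\gamma H^2\sqrt{\Phi\iota_1}+3\gamma BH^2\iota_1\Big).\tag{6}
$$

Let $\alpha=1/108$. Condition (2), together with $\Phi\le\omega R^2$ and $6/\alpha^2\le7\cdot10^4$, gives

$$
\gamma RH^2\sqrt{\omega\iota_0}\le\alpha\varepsilon,\qquad \gamma H^2\sqrt{\Phi\iota_1}\le\alpha\varepsilon.
$$

Square these inequalities and use $\Phi\ge\omega B^2$ and $\varepsilon\le\gamma BH\le\gamma BH^2\omega$. This shows that $\gamma RH^2\iota_0$ and $\gamma BH^2\iota_1$ are both at most $\alpha^2\varepsilon$. Then (6) gives

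$$
X\le54\alpha\Lambda\varepsilon=\frac\varepsilon2+\frac{\varepsilon X}{2BH}\le\frac{\varepsilon+X}2,
$$

so $X\le\varepsilon$. ∎

*Proof of Theorem 4.1.* Let $(P_1,P_2)$ be either ordering of $(P,\widehat P)$, and let $\Delta\in\mathcal R_{P_1}\cap\mathcal D(B,F)$. By Lemma A.1, $r+\Delta=(E-\gamma P_1)V-\zeta$ with $V$ admissible. Put $\Delta'=\Delta+\gamma(P_1-P_2)V$. Then $r+\Delta'=(E-\gamma P_2)V-\zeta$, so $\Delta'\in\mathcal R_{P_2}$. On the event of Proposition A.5, $\|\Delta-\Delta'\|\le\|\xi(V)\|\le\varepsilon$. ∎

### A.3 Upper Bound for the ICRL Solver

**Lemma A.6** (*Feasible costs as corrections*). *Suppose $\pi^E=e$, $\mu_0$ has full support and $\Gamma_{\widetilde P}>0$. Then $c\in\mathcal C_{\widetilde P}$ if and only if $J_{\widetilde P}(e,c)=b$ and, for some $\theta>0$, the policy $e$ is optimal at every state for $\theta r-c$. If also $0\le c\le C$, then $\theta\le CH/\Gamma_{\widetilde P}$.*

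*Proof.* The CMDP is a linear program over occupancy measures (Altman, 1999). By linear programming duality, a policy $e$ that meets the budget is optimal exactly when it maximizes $J_{\widetilde P}(\cdot,r-\lambda c)$ for some $\lambda\ge0$ with $\lambda(J_{\widetilde P}(e,c)-b)=0$. Since $\mu_0$ has full support, maximizing $J_{\widetilde P}$ is equivalent to optimality at every state. The condition $\Gamma_{\widetilde P}>0$ excludes $\lambda=0$, so we may take $\theta=1/\lambda$.

For the last claim, compare $e$ with an $r$-optimal policy at a state attaining $\Gamma_{\widetilde P}$. Their cost values differ by at most $CH$, so $\theta\Gamma_{\widetilde P}\le CH$. ∎

*Proof of Theorem 4.3.* Rescaling $r$ and $R$ together changes neither the feasible cost sets nor $\kappa$. We may therefore assume $R=2\kappa C$, so that $\Gamma_P\ge2CH$.

Apply Proposition A.5 with $B=C$, $F=\mathbb R^{\mathcal S}$, accuracy $\varepsilon/2$ and failure probability $\delta/3$. The required sample size has order (3).

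Let $\pi^*$ be a deterministic $r$-optimal policy under $P$. For each $\pi\in\{e,\pi^*\}$, apply the proposition also to the one-action MDP obtained by fixing $\pi$, with $F=\{0\}$ and the same accuracy and failure probability. There $\widehat V=V_{\widehat P}^{r,\pi}$ is admissible, and it is the value under $P$ of the reward $r+\gamma(\widehat P-P)\widehat V$. All three events hold together with probability at least $1-\delta$, and then

$$
\|V_{\widehat P}^{r,\pi}-V_P^{r,\pi}\|_\infty\le\varepsilon/2\qquad(\pi\in\{e,\pi^*\}).\tag{7}
$$

In particular, $\Gamma_{\widehat P}\ge2CH-\varepsilon\ge CH$.

Let $(P_1,P_2)$ be either ordering of $(P,\widehat P)$, and take $c\in\mathcal C_{P_1}$ with $0\le c\le C$. Lemmas A.6 and A.1 give $\theta\in(0,1]$ and an admissible $V$ with $\theta r-c=(E-\gamma P_1)V-\zeta$. Set $c'=c+\gamma(P_2-P_1)V$. Then $\|c-c'\|\le\varepsilon/2$. Moreover, $e$ is optimal for $\theta r-c'$ under $P_2$, with the same value $V$. Consequently

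$$
b':=J_{P_2}(e,c')=\theta J_{P_2}(e,r)-\mu_0^\top V=b+\theta\big(J_{P_2}(e,r)-J_{P_1}(e,r)\big).
$$

By (7), $|b'-b|\le\varepsilon/2$. The constant shift $c''=c'-(b'-b)/H$ preserves optimality and has $J_{P_2}(e,c'')=b$. Lemma A.6 gives $c''\in\mathcal C_{P_2}$, and $\|c-c''\|\le\varepsilon$. ∎

### A.4 Lower Bounds

Rare exits (Azar et al., 2013; Wang, 2026), routing trees and packings of nearly uniform outcome laws (Jin et al., 2020; Metelli et al., 2023) are standard devices. We add a costly return action whose risk disappears in the target, and two states that pin down the Lagrange multiplier.

We prove Theorems 5.1 and 5.2 together. For ICRL, set $B=C$ and $R=\kappa C/4\ge B$. This loses no generality, because the reward can be rescaled.

**Parameters.** We use two families of instances.

| | Code length $K$ | Test states $k$ | Amplitude $M$ | Exit probability $\beta$ |
|---|---|---|---|---|
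| Family I | $1$ | $\lfloor S/8\rfloor$ | $R$ | $\omega$ |
| Family II | $\lfloor S/8\rfloor$ | $\lfloor S/8\rfloor$ or $1$ | $B$ | $\max\{\omega,\min\{1/D,\omega R/B\}\}$ |

Here $D$ is a positive integer with $A^D\ge k$. In both families, $\omega\le\beta\le1$ and $\beta M\le\omega R$.

Let $\mathcal W\subseteq\{\pm1\}^K$ be a maximal set with pairwise Hamming distances at least $K/4$. The balls of radius $K/4$ around its points cover the cube. By Hoeffding's inequality, each contains at most a fraction $e^{-K/8}$ of it. Hence $|\mathcal W|\ge e^{K/8}$, and in particular $|\mathcal W|\ge2$. Put

$$
\tau=\frac{100\varepsilon}H,\qquad \eta=\frac{4\tau}{\gamma\beta MH}.
$$

The assumption on $\varepsilon$ gives

$$
\tau\le B/8,\qquad \eta\le1/2,\qquad \gamma\beta\eta\le1/(2H).\tag{8}
$$

**Instances.** There are $2K$ outcome states $y_{j,\nu}$, with $1\le j\le K$ and $\nu=\pm1$. For $w\in\mathcal W\cup\{0\}$, let

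$$
q_w(y_{j,\nu})=\frac{1+\eta\nu w_j}{2K}.
$$

The expert always plays $a_0$. A *test pair* is a pair $i=(x,a)$ with $x$ a test state and $a\ne a_0$. There are $m=k(A-1)$ test pairs, and an instance is a vector $\mathbf w=(w^i)_i\in\mathcal W^m$. The reward is $r=R/2+r_0$. The kernel $P_{\mathbf w}$ and the function $r_0$ are as follows.

- **Test states.** Every action has $r_0=0$ and stays with probability $1-\beta$. Otherwise the next state is drawn from $q_0$ for $a_0$, and from $q_{w^i}$ for the test pair $i$.
- **Outcome states.** At $y_{j,\nu}$, action $a_0$ is a self-loop, with $r_0=\nu R/4$ in Family I and $r_0=0$ in Family II. Every other action has $r_0=-R/2$. It moves to the sink with probability $\rho$, moves to the root with probability $(1-\rho)\beta$, and otherwise stays.
- **Sink.** This state is absorbing, with $r_0=-R/2$.
- **Tree.** The test states are the leaves of a rooted tree of depth at most $D$, whose internal nodes have between $2$ and $A$ children. At an internal node, each action has $r_0=0$ and leads to one child, and every child is reached by some action. If $k=1$, the root is the test state.
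- **Calibration states.** The two states $v_\nu$ are absorbing, with $r_0(v_\nu,a_0)=0$ and $r_0(v_\nu,a)=\nu B/4$ for $a\ne a_0$.

This uses at most $2k+2K+2\le S$ states. Any remaining states are absorbing with $r_0=0$. Let $\mu_0$ be uniform and $b=BH/2$. The state $v_{+1}$ shows that $\Gamma_{P_{\mathbf w}}\ge BH/4$, so Assumption 4.2 holds with $\kappa=4R/B$. Constants do not affect optimality, so we work with $r_0$ in place of $r$.

**Lemma A.7** (*A feasible correction*). *Let $u\in\{-1,0,1\}^K$, with $u=1$ in Family I. Define*

$$
\Delta(y_{j,\nu},a_0)=\frac{\nu u_jM}4-r_0(y_{j,\nu},a_0),\qquad \Delta(i)=-\frac{\tau\langle w^i,u\rangle}K,\qquad \Delta(v_\nu,a)=-\frac{\nu B}4\quad(a\ne a_0),
$$

*where $i$ ranges over test pairs, and let $\Delta=0$ elsewhere. Then $\|\Delta\|_\infty\le B/4$, $\Delta\in\mathcal R_{P_{\mathbf w}}$ and $B/2-\Delta\in\mathcal C_{P_{\mathbf w}}$.*

*Proof.* The bound on $\Delta$ follows from its definition and (8). The expert's value $V$ for $r_0+\Delta$ is $\nu u_jMH/4$ at $y_{j,\nu}$, is $-RH/2$ at the sink, and is zero elsewhere.

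Since $\gamma\beta(q_w-q_0)V=\tau\langle w,u\rangle/K$, every test pair has advantage zero. All other advantages are also zero, except for non-expert actions at an outcome state $y$. Using $\gamma(1-\rho)=1-\omega$, their advantage is

$$
-\frac{\omega RH}2-\big[1-(1-\omega)(1-\beta)\big]V(y)\le-\frac{\omega RH}2+\frac{(\omega+\beta)MH}4\le0.
$$

Thus $\Delta\in\mathcal R_{P_{\mathbf w}}$.

The expert's value for $\Delta$ alone is odd in $\nu$ on outcome states and zero elsewhere. Hence $J_{P_{\mathbf w}}(e,B/2-\Delta)=b$, and Lemma A.6 applies with $\theta=1$. ∎

**Lemma A.8** (*Entries controlled by the transfer norm*). *In every instance and for every $f$, we have $|f(s,a)|\le\|f\|/H$ at each deterministic self-loop. At each test pair, $|f(x,a)-f(x,a_0)|\le7\|f\|/H$.*

*Proof.* For the first claim, repeat the self-loop forever.

For the second, fix $i=(x,a)$. We construct $P'\in\mathcal P_\rho$ and a deterministic policy $\pi$ with $\pi(x)=a$ such that

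$$
\mathsf v:=\mathbb E_x^{P',\pi}\sum_{t\ge0}\gamma^t\mathbb 1\{s_t=x\}\ge H/3.
$$

If $\beta=\omega$, lower the exit probability of all actions at $x$ to $\beta'=\omega-\rho=(1-\gamma)(1-\rho)$. Then $\mathsf v\ge1/(1-\gamma+\gamma\beta')\ge H/2$.

Otherwise $\beta\le1/D$, and we keep $\beta'=\beta$. Change the non-expert actions at outcome states so that they move to the root with probability $\beta$ and otherwise stay. Let $\pi$ take such an action at every outcome state and follow the tree to $x$. The first return time $T\ge1$ to $x$ satisfies $\mathbb ET\le1+\beta(1/\beta+D)\le3$. Since $1-\gamma^T\le(1-\gamma)T$, we obtain $\mathsf v=1/(1-\mathbb E\gamma^T)\ge H/3$.

In both cases each modified row moves by total variation $\rho$. Let $\pi'$ agree with $\pi$, except that $\pi'(x)=a_0$. The performance difference identity gives

$$
V_{P'}^{f,\pi}(x)-V_{P'}^{f,\pi'}(x)=\mathsf v\Big[f(x,a)-f(x,a_0)+\gamma\beta'(q_{w^i}-q_0)V_{P'}^{f,\pi'}\Big].
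$$

Both value functions are bounded by $\|f\|$, and $\|q_{w^i}-q_0\|_1=\eta$. Hence $|f(x,a)-f(x,a_0)|\le(6/H+\gamma\beta\eta)\|f\|$, and (8) finishes the proof. ∎

**Lemma A.9** (*Separation*). *For either IRC or ICRL, no output has error at most $\varepsilon$ on two distinct instances of the same family.*

*Proof.* Suppose an output does so on $\mathbf w$ and $\overline{\mathbf w}$, which differ at $i=(x,a)$. In Family I, order them so that $w^i=-1$. Let $u=(\overline w^i-w^i)/2$, and let $\Delta$ be the correction of Lemma A.7 for $\mathbf w$.

Under $P_{\overline{\mathbf w}}$, the advantage of $(x,a)$ over the expert for a reward $f$ is the linear functional

$$
\operatorname{Adv}(f)=f(x,a)-f(x,a_0)+\gamma\beta H\sum_y(q_{\overline w^i}-q_0)(y)\,f(y,a_0).
$$

By construction and the distance property of $\mathcal W$,

$$
\operatorname{Adv}(r_0+\Delta)=\frac{\tau\langle\overline w^i-w^i,u\rangle}K\ge\frac\tau2=\frac{50\varepsilon}H,\qquad |\operatorname{Adv}(r_0)|\le\tau.\tag{9}
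$$

Call $f$ *small* if $f=f_1+f_2$ with $\|f_1\|_{P_{\mathbf w},\rho}\le2\varepsilon$ and $\|f_2\|_{P_{\overline{\mathbf w}},\rho}\le2\varepsilon$. Apply Lemma A.8 to each summand in its own instance. This shows that a small $f$ is at most $4\varepsilon/H$ in absolute value at deterministic self-loops, and that

$$
|\operatorname{Adv}(f)|\le28\varepsilon/H+4\gamma\beta\eta\varepsilon\le30\varepsilon/H.\tag{10}
$$

*IRC.* Accuracy on $\mathbf w$ provides an element of the output within $2\varepsilon$ of $\Delta$. By Lemma A.2, its sup-distance from $\Delta$ is at most $6\varepsilon/(H\omega)\le B/4$, so it lies in the window. Accuracy on $\overline{\mathbf w}$ then provides $\Delta+f\in\mathcal R_{P_{\overline{\mathbf w}}}$ with $f$ small. But (9) and (10) give $\operatorname{Adv}(r_0+\Delta+f)>0$, which contradicts feasibility.

*ICRL.* The cost $c=B/2-\Delta$ takes values in $[B/4,3B/4]$. The same two steps therefore provide $c-f\in\mathcal C_{P_{\overline{\mathbf w}}}$ with $f$ small. By Lemma A.6, the expert is optimal for $\theta r_0+\Delta+f$ for some $\theta>0$. Optimality at the calibration states gives

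$$
\nu(\theta-1)B/4\le8\varepsilon/H\qquad(\nu=\pm1),
$$

so $|\theta-1|\le32\varepsilon/(BH)$. By (8) and (9), $|(\theta-1)\operatorname{Adv}(r_0)|\le4\varepsilon/H$. Hence $\operatorname{Adv}(\theta r_0+\Delta+f)\ge(50-30-4)\varepsilon/H>0$, again a contradiction. ∎

**Lemma A.10** (*Cost of identifying the instance*). *Let $N_i$ be the number of samples that an $(\varepsilon,\delta)$-correct solver draws at test pair $i$. In each family, some instance satisfies*

$$
\mathbb E_{\mathbf w}\sum_iN_i\ge\frac m{16\beta\eta^2}\log\frac{m(|\mathcal W|-1)}\delta=\Omega\!\left(\frac{\gamma^2H^4\beta M^2\,m}{\varepsilon^2}\log\frac{m(|\mathcal W|-1)}\delta\right).\tag{11}
$$

*Proof.* We may assume that the solver stops almost surely. Let $\mathcal E_{\mathbf w}$ be the event that its output has error at most $\varepsilon$ for instance $\mathbf w$. These events are disjoint by Lemma A.9, and $\mathbb P_{\mathbf w}(\mathcal E_{\mathbf w})\ge1-\delta$.

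Call two instances *neighbors* if they differ at exactly one test pair $i$. Every entry of $q_{\overline w^i}$ is at least $1/(4K)$. Bounding relative entropy by the chi-square divergence, the two rows at $i$ have relative entropy

$$
\beta\operatorname{KL}(q_{w^i}\|q_{\overline w^i})\le\beta\cdot2K\cdot(\eta/K)^2\cdot4K=8\beta\eta^2.
$$

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the sum over pairs of expected sample counts times row divergences is at least the binary relative entropy $\operatorname{kl}$ between the two probabilities of any event determined at the stopping time. Since $\operatorname{kl}(p,p')\ge p\log(1/p')-\log2$, we get

$$
8\beta\eta^2\,\mathbb E_{\mathbf w}N_i\ge(1-\delta)\log\frac1{\mathbb P_{\overline{\mathbf w}}(\mathcal E_{\mathbf w})}-\log2.
$$

Average this over all ordered pairs of neighbors. Each $\overline{\mathbf w}$ has $m(|\mathcal W|-1)$ neighbors, and their events have total $\mathbb P_{\overline{\mathbf w}}$-probability at most $\delta$. Jensen's inequality gives

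$$
\frac{8\beta\eta^2}m\max_{\mathbf w}\mathbb E_{\mathbf w}\sum_iN_i\ge(1-\delta)\log\frac{m(|\mathcal W|-1)}\delta-\log2\ge\frac12\log\frac{m(|\mathcal W|-1)}\delta,
$$

where the last step uses $\delta\le1/8$. ∎

*Proof of Theorems 5.1 and 5.2.* In Family I, $m\ge SA/32$, $\beta M^2=\omega R^2$ and $\log(m/\delta)\ge L/3$. Thus (11) gives the first term.

In Family II, the logarithm in (11) is at least $\log|\mathcal W|\ge K/8\ge S/128$. Take $k=\lfloor S/8\rfloor$ and $D=\lceil\log_AS\rceil$. Then $m\ge SA/32$ and $\beta M^2=B\min\{\chi B,\omega R\}$, which gives the second term.

If the solver draws $N$ samples at every pair, take instead $k=D=1$ in Family II. Now $\beta M^2=B\min\{B,\omega R\}$, and the left side of (11) is $mN$. Multiplying by $SA/m$ gives the second term with $\chi=1$.

The larger of the two terms is at least half their sum, which proves Theorem 5.1. Substituting $B=C$ and $R=\kappa C/4$ proves Theorem 5.2. ∎

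*Proof of Corollary 5.3.* When $B=R$, the hard instances for IRC have $\Gamma_P\ge RH/4$, so they satisfy Assumption 4.2 for every $\kappa\ge4$. Since $\chi\ge\omega$, Theorems 4.1 and 5.1 give

$$
n_{\mathrm{IRC}}=\Theta\big(\gamma^2R^2SAH^4\omega(L+S)/\varepsilon^2\big)
$$

for both uniform and adaptive sampling. Theorems 4.3 and 5.2 match under uniform sampling and when $\chi=\Omega(1)$. They also match when $S\le\kappa L$, because the first term of (3) then dominates. Dividing the two rates gives the claim. ∎
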